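# Global Convergence of Swarm-Based Inertial Methods with Two or More Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Swarm-based inertial methods couple damped Newtonian motion to an exchange of mass among agents. We prove that a method of this class is a global optimizer, without noise and with as few as two agents. Agents are ranked by their objective value minus a small multiple $\theta$ of their mass, and mass flows at unit rate to the best-ranked agent. The swarm dissipates a total energy. Suppose that the friction satisfies $R<1/2$ and that $\theta$ decreases to zero along an explicit schedule independent of the objective. Then, for every $C^2$ function on a torus of any dimension and almost every initial state, the mass-weighted objective converges to the global minimum. For constant $\theta$ we obtain exponential estimates. The hypotheses are sharp: open sets of initial states can be trapped when $R\ge 1/2$, and for every $R$ when $\theta\equiv0$. We also construct an explicit scheme with a fixed time step that preserves mass, energy dissipation and global convergence.

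## 1 Introduction

A method for global minimization must settle at a minimizer of the objective $F$, yet be able to leave every other local minimum. Swarm-based inertial methods (SBIMs), introduced by Gu and Wang [2] and developed by Wu, Luan and Wang [1], divide these tasks among $N$ agents with positions $x_i$ and variable masses $m_i$. The generalized Onsager principle leads to

$$m_i\ddot x_i+\big(\tfrac12\dot m_i+m_iR_i\big)\dot x_i+a_i\nabla F(x_i)=0,\tag{1}$$

supplemented by a rule for transferring mass. For nonconvex $F$, the evidence that such methods find a global minimizer is numerical. The rates proved in [1] concern one agent and a convex objective. That paper closes by asking for a nonconvex theory, and for transfer rules under which the whole swarm can be shown to converge.

We give such a rule and prove convergence to the global minimum. Take $a_i=m_i$ and a constant friction $R_i=R>0$, and consider

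$$\begin{gathered}\ddot x_i+\Big(R+\frac{\dot m_i}{2m_i}\Big)\dot x_i+\nabla F(x_i)=0,\\ \dot m_i=-m_i\quad(i\ne\ell),\qquad m_\ell=1-\sum_{i\ne\ell}m_i,\qquad \ell\in\arg\min_i\big(F(x_i)-\theta m_i\big).\end{gathered}\tag{2}$$

We call $\ell$ the *leader* and $\theta\geq0$ the *bias*. For $N=2$ and $\theta=0$, this is the mass-conserving system of [1, §2.1]. For $N\ge3$, it corresponds to the limit $p\downarrow0$ of the transfer exponent used there. The bias is the only new term.

The mechanism comes from the term $\frac12\dot m_i\dot x_i$. An agent that does not lead obeys

$$\ddot x=\kappa\dot x-\nabla F(x),\qquad \kappa=\tfrac12-R.\tag{3}$$

It is assumed in [1] that the effective friction is nonnegative, which here means $\kappa\le0$. If instead $\kappa>0$, a generic agent that keeps losing mass accelerates, crosses every barrier and sweeps the domain. Its mass decays so quickly that the swarm still loses energy. When it reaches sufficiently low ground, it takes the lead and the incoming mass slows it down. The former leader then starts to explore.

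Our main results hold for every $N\ge2$ and in every dimension.

- If $R<1/2$ and $\theta$ tends to zero slowly, then for every $F\in C^2(\mathbb T^d)$ and almost every initial state,
$$\sum_i m_i(t)F(x_i(t))\longrightarrow\min F$$
(Theorem 3.1). We need no convexity, no nondegeneracy and no knowledge of $\min F$.
- For constant $\theta$, the measure of the initial states that have not reached accuracy $\theta+\varepsilon$ decays exponentially. For Morse functions and small $\theta$, the final leader converges exponentially to an exact global minimizer (Theorem 3.2).
- Global convergence fails if $R\ge1/2$ or if $\theta\equiv0$ (Theorem 2.2).
- An explicit, energy-stable discretization is also globally convergent for every $C^2$ objective (Theorem 3.8).

To our knowledge, these are the first global convergence theorems for a noise-free mass-exchanging swarm of fixed size. We next place them within three bodies of work.

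### 1.1 Swarm-based optimization

Mass transfer toward the best agent is due to Lu, Tadmor and Zenginoğlu [3]; see also [4]. The convergence theorems in those papers concern local minima. Ding, Guerra, Li and Tadmor [5] obtain global guarantees by adding Brownian motion and passing to a mean-field limit, with a swarm size that grows with the required accuracy. Noise and large swarms also underlie the analyses of particle swarm and consensus-based optimization in [6, 7, 8].

The closest result in spirit is that of Dong and Tong [9]. They run gradient descent alongside a Langevin process, and exchange the two when the latter is better by a threshold. They prove global convergence for a unique minimizer with a convex neighborhood. Our bias resembles their threshold. In (2), however, the agents obey identical equations, positions are never exchanged, and exploration is deterministic. Bianchi, Dragomir and Yesbay [10] study an unsmoothed choice of the best agent and use noise to exclude ties. Here the bias excludes them.

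### 1.2 Dissipative inertial dynamical systems

Inertia lets a trajectory pass through some local minima [11], but a trajectory whose mechanical energy decreases cannot leave a deep well. In the model of [2], nondegenerate configurations of agents resting at local minima of distinct heights are linearly stable. Griewank [12] proves global convergence of a deterministic second-order dynamics for a special class of functions, given a suitable target level. Energy-conserving descent [13] uses an estimate of the minimum value and relies on chaotic mixing.

A deterministic global search can of course be obtained by recording the best value along a dense sequence, and some form of dense search is unavoidable for general objectives [14]. We show that the dissipative system (2), which stores no record, produces this search by itself. The proof borrows the backward-flow method for one-sided Lipschitz fields [15, 16] and the gap function of best-response dynamics [17].

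### 1.3 Structure-preserving discretizations

Energy-stable schemes for (1) are constructed in [1, 2]. Our mechanical step is close to that of [2]. Our mass step treats a concave energy explicitly, as in convex splitting [18]. Since a light agent eventually takes very long steps, global convergence of the scheme does not follow from consistency. We prove it by an equidistribution argument.

### 1.4 Outline of the paper

Section 2 defines the dynamics, derives the energy law and identifies the trapping regimes. Section 3 proves global convergence, first in continuous time and then for the scheme. Section 4 discusses the scope of the results. Three technical proofs are given in the appendices.

## 2 Swarm-based inertial dynamics with biased mass transfer

Throughout, $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $F\in C^2(\mathbb T^d)$, $N\ge2$ and $R>0$. We write

$$F^*=\min F,\qquad G=\max|\nabla F|,\qquad L=\max\|\nabla^2F\|.$$

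The periodic setting covers minimization over a box. If $f\in C^2([-1,1]^d)$, then $F(x)=f(\sin2\pi x^{(1)},\dots,\sin 2\pi x^{(d)})$ has the same range as $f$.

### 2.1 Relaxation dynamics and the energy law

Set $q_i=\sqrt{m_i}\,\dot x_i$. The state $z=(x,q,m)$ belongs to

$$Z=(\mathbb T^d)^N\times(\mathbb R^d)^N\times\Big\{m:\ m_i>0,\ \sum_im_i=1\Big\}.$$

We denote Lebesgue outer measure on $Z$ by $\operatorname{vol}$. The bias $\theta(t)\ge0$ is a nonincreasing, right-continuous step function with $\theta(0)=\theta_0$. Put

$$\mu_i=F(x_i)-\theta m_i,\qquad \mu_*=\min_i\mu_i,$$

and let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^N$. System (2) becomes

$$\begin{gathered}\dot x_i=\frac{q_i}{\sqrt{m_i}},\qquad \dot q_i=-Rq_i-\sqrt{m_i}\,\nabla F(x_i),\\ \dot m=s-m,\qquad s\in\operatorname{conv}\{\mathbf e_i:\mu_i=\mu_*\}.\end{gathered}\tag{4}$$

A *solution* is a locally absolutely continuous curve satisfying (4) almost everywhere. Thus tied agents may share the incoming mass in any way. Our statements apply to all solutions, so uniqueness is not needed.

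Define the total energy, the gap and the dissipation by

$$\mathcal E=\frac12|q|^2+\sum_im_i\big(F(x_i)-F^*\big)+\frac\theta2\big(1-|m|^2\big),$$

$$g=\sum_im_i(\mu_i-\mu_*)\geq0,\qquad \mathcal D(a,b)=\int_a^b\big(R|q|^2+g\big)\,dt.$$

All three terms of $\mathcal E$ are nonnegative. The last is a mixing energy, and $\mu_i$ is the corresponding chemical potential. For $M\ge\max\{1,G/R\}$, let $Z_M=\{z\in Z:\max_i|q_i|\le M\}$. This set has finite volume.

**Lemma 2.1.** *Solutions exist for all $t\geq0$, and $Z_M$ is forward invariant. Every solution satisfies, for $a<b$,*

$$\mathcal E(b)+\mathcal D(a,b)\le\mathcal E(a),\tag{5}$$

$$\int_a^b\frac{s_i}{\sqrt{m_i}}\,dt\le2+(b-a).\tag{6}$$

*Moreover, at any state with $\mu_\ell=\mu_*$, and for every $j$,*

$$\mathcal E\le\tfrac12|q|^2+F(x_j)-F^*+\theta+(\max F-F^*+\theta_0)(1-m_\ell).\tag{7}$$

*Proof.* The right side of (4) is upper semicontinuous with nonempty compact convex values. Hence local solutions exist [20, §7]. We have $m_i(t)\ge e^{-t}m_i(0)$ and $\frac d{dt}|q_i|\le-R|q_i|+G$, which give global existence and invariance.

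Where $\theta$ is constant, the force terms cancel and

$$\dot{\mathcal E}=-R|q|^2+(s-m)\cdot\mu=-R|q|^2-g.$$

Lowering $\theta$ lowers $\mathcal E$, so (5) holds. Integrating $\frac d{dt}(2\sqrt{m_i})=s_i/\sqrt{m_i}-\sqrt{m_i}$ gives (6). Finally, (7) follows from $F(x_\ell)\le F(x_j)+\theta$ and $1-|m|^2\le2(1-m_\ell)$. ∎

### 2.2 Two trapping regimes

**Theorem 2.2.**

*(a) Let $R\ge1/2$, with any bias. Let $W$ be a connected component of a set $\{F<c\}$. If $x_i(0)\in W$ and $\frac12|\dot x_i(0)|^2+F(x_i(0))<c$ for all $i$, then no agent ever leaves $W$.*

*(b) Let $\theta\equiv0$. For every $R>0$, $N\geq2$ and $d\geq1$, there are a smooth $F$ with $F^*=-1$ and a nonempty open set of initial states from which every solution satisfies $F(x_i(t))>0$ for all $i$ and $t$.*

*Proof.* Part (a) follows from

$$\frac d{dt}\Big(\tfrac12|\dot x_i|^2+F(x_i)\Big)=-\Big(R-\frac12+\frac{s_i}{2m_i}\Big)|\dot x_i|^2\le0.$$

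Part (b) is proved in Appendix A. ∎

*Remark 2.1.* The argument for (a) also applies to (1) with constant $a_i>0$ and $R_i\ge0$, whatever the transfer rule, since each agent's mechanical energy is then nonincreasing. In (b), the agents descend together into one well and share the incoming mass, so none of them escapes. The bias breaks this balance.

## 3 Global convergence below the critical friction

From now on, $0<R<1/2$ and $\kappa=\frac12-R$.

### 3.1 The continuous dynamics

**Definition 3.1.** The bias is *admissible* if $\theta(t)=\theta_k$ on $[T_k,T_{k+1})$, where $0=T_0<T_1<\cdots$ and

$$\frac{T_{k+1}}{T_k}\to\infty,\qquad \theta_0\ge\theta_1\ge\dots>0,\qquad\sum_k\theta_k^3=\infty.$$

We write $\theta_\infty=\lim\theta_k$.

Every positive constant is admissible. So is the choice $\theta_k=(k+1)^{-1/3}$ with $T_k=k!$ for $k\ge1$, for which $\theta_\infty=0$.

**Theorem 3.1 (Global convergence).** *Let $F\in C^2(\mathbb T^d)$, $N\ge2$ and $0<R<1/2$, and let the bias be admissible. For almost every initial state in $Z$, every solution of (4) satisfies*

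$$\lim_{t\to\infty}\mathcal E(t)\le\theta_\infty.$$

*In particular, if $\theta_\infty=0$, then*

$$\sum_im_iF(x_i)\to F^*,\qquad \min_iF(x_i)\to F^*,\qquad\sum_im_i|\dot x_i|^2\to0.$$

**Theorem 3.2 (Constant bias).** *In the same setting, let $\theta>0$ be constant.*

*(a) For every $M$ and $\varepsilon>0$, there are $c,C>0$ such that*

$$\operatorname{vol}\{z(0)\in Z_M:\ \mathcal E(t)>\theta+\varepsilon\text{ for some solution}\}\le Ce^{-ct}\qquad(t\geq0).$$

*(b) For almost every initial state, every solution has a final leader $\ell$, and $1-m_\ell=O(e^{-t})$. Moreover, $F(x_\ell)$ converges to a critical value in $[F^*,F^*+\theta]$.*

*(c) Suppose also that $F$ has no critical value in $(F^*,F^*+\theta]$ and that its global minimizers are nondegenerate. Then the final leader converges exponentially to a global minimizer.*

The hypotheses of (c) hold for every Morse function once $\theta$ is small enough.

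The proofs rest on four lemmas. The first transfers measure estimates from a later time back to the initial time, even though the vector field is discontinuous. It is proved in Appendix B.

**Lemma 3.3 (Volume estimate).** *Let $\Lambda=NdR+N-1$. For $A\subset Z$ and $T\ge0$,*

$$\operatorname{vol}\{z(0):\ z(T)\in A\text{ for some solution}\}\le e^{\Lambda T}\operatorname{vol}(A).$$

Call a solution *regular* if $s(t)=\mathbf e_{\ell(t)}$ almost everywhere, where $\ell(t)$ is piecewise constant with finitely many jumps on each bounded interval. Let

$$w_i=\frac d{dt}F(x_i)=\frac{q_i\cdot\nabla F(x_i)}{\sqrt{m_i}},\qquad y_i=w_i+\theta m_i.$$

On an interval of constant bias these functions are continuous, and

$$\dot\mu_i=y_i-\theta s_i.\tag{8}$$

**Lemma 3.4 (Absence of chattering).** *For almost every initial state, all solutions are regular. If the lead passes from $i$ to $j$ along a regular solution at a time $\tau\notin\{T_k\}$, then $w_j(\tau)\le w_i(\tau)$.*

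*Proof.* Because $\theta>0$, the set of states with $\mu_i=\mu_j$ for some $i\neq j$ is null. By Lemma 3.3, for each fixed $t$, only a null set of initial states leads to a tie at time $t$.

The solutions on a bounded interval that start in a compact set form a compact family [20, §7]. Hence the set of pairs $(t,z(0))$ for which some solution has a tie at time $t$ is $\sigma$-compact. By Fubini's theorem, for almost every initial state, every solution has a unique leader at almost every time.

Fix such a solution. Any bounded time interval splits into finitely many intervals $I$ on which $\theta$ is constant and $|y_j-\bar y_j|<\theta/2$ for suitable constants $\bar y_j$. Suppose that $i$ is the unique leader at $t_0\in I$. Put

$$S=\{j\ne i:\bar y_j\ge\bar y_i\}.$$

If $S$ is nonempty, then $\min_{j\in S}\mu_j-\mu_*$ is positive at $t_0$. As long as it remains positive, the leader lies outside $S$, and (8) gives, almost everywhere,

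$$\dot\mu_*<\bar y_i-\theta/2<\dot\mu_j\qquad(j\in S).$$

The difference therefore increases, and no member of $S$ leads later in $I$. Thus the value $\bar y$ of the unique leader strictly decreases whenever the leader changes. There are at most $N-1$ changes in $I$, so the solution is regular.

At a change from $i$ to $j$, the function $\mu_j-\mu_i$ is nonnegative just before $\tau$ and vanishes at $\tau$. Its left derivative $y_j-y_i+\theta$ is therefore nonpositive. This gives $w_j\le w_i-\theta(1-m_i+m_j)\le w_i$. ∎

A very light agent could conceivably take the lead for an instant at almost no cost in energy. The next lemma excludes this. Its constants do not depend on a lower bound for the masses.

**Lemma 3.5 (Small dissipation fixes the leader).** *There are $c_0,C>0$, depending only on $F,R,N,M,\theta_0$, with the following property. Consider a regular solution in $Z_M$ and an interval $[a,b)$ with $b-a\ge3$ on which the bias is a constant $\theta\in(0,\theta_0]$. Then*

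$$\eta:=\max_i\max_{[a,b]}|q_i|\le C\,\mathcal D(a,b)^{1/3}.\tag{9}$$

*If $\mathcal D(a,b)\le c_0\theta^3$, the leader is constant on $[a+1,b-1]$.*

*Proof.* Write $\mathcal D=\mathcal D(a,b)$.

*Step 1: the momenta are small.* Since $|\dot q_i|\le2RM$, some $|q_i|$ is at least $\eta/2$ on a subinterval of length $\min\{1,\eta/(4RM)\}$. As $\eta\le M$, this proves (9). We may therefore choose $c_0$ so that $\mathcal D\le c_0\theta^3$ implies

$$17\mathcal D+3NG\eta<\frac\theta{1024},\qquad L\eta^2<\frac{3\theta}{16}.\tag{10}$$

*Step 2: one agent carries most of the mass.* Almost everywhere, $\dot\mu_*=s\cdot\dot\mu$ and $\dot\mu=w-\theta(s-m)$. Hence

$$\dot g=-g+\theta|s-m|^2-(s-m)\cdot w.\tag{11}$$

Suppose that $\max_im_i(t)\le3/4$ for some $t\in[a,b-\frac18]$. On $[t,t+\frac18]$ all masses are then at most $7/8$. Since $s$ is a vertex of the simplex, $|s-m|\ge1/8$ there.

Choose $t'\in[t+\frac1{16},t+\frac18]$ with $g(t')\le16\mathcal D$. By (6),

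$$\int_t^{t'}|(s-m)\cdot w|\le G\eta\sum_i\int_t^{t'}\Big(\frac{s_i}{\sqrt{m_i}}+1\Big)\le3NG\eta.$$

Integrating (11) over $[t,t']$ gives $\theta/1024\le17\mathcal D+3NG\eta$, contrary to (10). By continuity, one fixed agent $i$ has $m_i>3/4$ throughout $[a,b-\frac18]$. We call the other agents light.

*Step 3: the leader cannot climb quickly.* Agent $i$ leads on some subinterval of $(a,a+\frac12)$, since otherwise $m_i(a+\frac12)\le e^{-1/2}<3/4$. Fix $t_0$ in that subinterval. We claim that

$$w_{\ell(t)}(t)\le\theta/2\qquad\text{for }t_0\le t\le b-\tfrac18.\tag{12}$$

For the heavy agent, $|w_i|\le2G\eta<\theta/2$. At a change of leader, the left side of (12) does not increase, by Lemma 3.4. While a light agent $j$ leads and $w_j\ge0$,

$$\dot w_j=\frac{q_j\cdot\nabla^2F(x_j)q_j}{m_j}-\Big(R+\frac{1-m_j}{2m_j}\Big)w_j-|\nabla F(x_j)|^2\le\frac1{m_j}\Big(L\eta^2-\frac38w_j\Big).$$

By (10), this is negative when $w_j\geq\theta/2$. Induction over the finitely many changes of leader proves (12).

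*Step 4: the heavy agent keeps the lead.* Suppose that $i$ loses the lead at a time $\tau\in(t_0,b-1]$. While light agents lead, (8) and (12) give

$$\dot\mu_*\le\frac\theta2-\frac{3\theta}4<0,\qquad\dot\mu_i=w_i+\theta m_i>0.$$

Thus $\mu_i-\mu_*$ increases, and $i$ cannot regain the lead during $(\tau,\tau+\frac12]$. Then $m_i(\tau+\frac12)\le e^{-1/2}$, contradicting Step 2. ∎

While the leader is fixed, every other agent follows (3).

**Lemma 3.6 (Exploration).** *Let $U\subset\mathbb T^d$ be open and nonempty. There is a constant $C$ such that the following holds for all $V\ge1$ and $T\ge0$. The initial data $(x(0),\dot x(0))$ for (3) with $|\dot x(0)|\le V$ whose trajectory avoids $U$ during $[T,T+1]$ form a set of measure at most $CV^{d-1}e^{-\kappa T}$.*

*Proof.* Choose a continuous function of mean zero that is at least $2$ outside $U$. A Fejér approximation of it is a real trigonometric polynomial

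$$P(x)=\sum_{\nu\in\mathcal K}c_\nu e^{2\pi\mathrm i\,\nu\cdot x},\qquad\mathcal K\subset\mathbb Z^d\setminus\{0\}\text{ finite},$$

with $P\ge1$ outside $U$. Fix $\Omega$ larger than both $\sum_\nu|c_\nu|$ and $\max_{\nu\in\mathcal K}G|\nu|/\kappa$.

Suppose that $|\nu\cdot\dot x(T)|\ge\Omega$ for all $\nu\in\mathcal K$. The function $\omega=\nu\cdot\dot x$ satisfies $\dot\omega=\kappa\omega-\nu\cdot\nabla F$, so $|\omega|$ increases after time $T$. Integration by parts gives

$$\Big|\int_T^{T+1}e^{2\pi\mathrm i\,\nu\cdot x(t)}\,dt\Big|\le\frac1{\pi\Omega}.$$

Hence $\int_T^{T+1}P(x(t))\,dt<1$, and the trajectory meets $U$.

A trajectory that avoids $U$ must therefore satisfy $|\nu\cdot\dot x(T)|<\Omega$ for some $\nu\in\mathcal K$. It also satisfies $|\dot x(T)|\le e^{\kappa T}(V+G/\kappa)$. These conditions confine $(x(T),\dot x(T))$ to finitely many slabs of total measure at most $CV^{d-1}e^{(d-1)\kappa T}$. By Liouville's formula, the flow of (3) multiplies measure by $e^{d\kappa T}$. Dividing proves the lemma. ∎

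Together, the lemmas show that a long interval of small dissipation ends near the global minimum.

**Proposition 3.7.** *Fix $M$ and $\varepsilon>0$. There is a constant $C$ with the following property. For every interval $[a,b)$ with $b-a\ge3$ on which the bias is a constant $\theta$, there is a set $B$ with*

$$\operatorname{vol}(B)\le Ce^{\Lambda a-\kappa(b-a)}$$

*such that every solution starting in $Z_M\setminus B$ with $\mathcal D(a,b)\le c_0\theta^3$ satisfies*

$$\mathcal E(b)\le\theta+\varepsilon+C\,\mathcal D(a,b)^{2/3}+Ce^{-(b-a)}.\tag{13}$$

*Proof.* Let $U=\{F<F^*+\varepsilon\}$ and $T=b-a-3$. Let $A$ be the set of states in $Z_M$ such that, for some $j$, the solution of (3) with initial data $(x_j,q_j/\sqrt{m_j})$ avoids $U$ during $[T,T+1]$.

For fixed $j$ and $m$, Lemma 3.6 bounds the measure of the corresponding pairs $(x_j,q_j)$ by

$$m_j^{d/2}\,C\big(M/\sqrt{m_j}\big)^{d-1}e^{-\kappa T}\le CM^{d-1}e^{-\kappa T}.$$

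Thus $\operatorname{vol}(A)\le Ce^{-\kappa T}$. Let $B$ consist of the null set of Lemma 3.4 and the initial states from which some solution lies in $A$ at time $a+1$. Lemma 3.3 gives the stated bound on $\operatorname{vol}(B)$.

Consider a solution as in the proposition. By Lemma 3.5, it has one leader $\ell$ on $[a+1,b-1]$. Any agent $j\ne\ell$ follows (3) there. Since $z(a+1)\notin A$, we have $x_j(t)\in U$ for some $t\in[b-2,b-1]$. At that time, $1-m_\ell(t)\le e^{-T}$. Now (7), (9) and $\mathcal E(b)\le\mathcal E(t)$ give (13). ∎

*Proof of Theorem 3.1.* Fix $M$ and $\varepsilon$. For large $k$, apply Proposition 3.7 to $[T_k,T_{k+1})$, and call the exceptional set $B_k$. Since $T_{k+1}/T_k\to\infty$, eventually $\operatorname{vol}(B_k)\le Ce^{-T_k}$, which is summable. By the Borel–Cantelli lemma, almost every initial state in $Z_M$ belongs to only finitely many $B_k$.

Take any solution from such a state. By (5),

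$$\sum_k\mathcal D(T_k,T_{k+1})\le\mathcal E(0)<\infty.$$

Since $\sum_k\theta_k^3=\infty$, the inequality $\mathcal D(T_k,T_{k+1})\le c_0\theta_k^3$ holds for infinitely many $k$. Passing to the limit in (13) along these indices gives $\lim\mathcal E\le\theta_\infty+\varepsilon$. Finally, let $M\to\infty$ and $\varepsilon\to0$ along sequences. ∎

*Proof of Theorem 3.2.* (a) Use Proposition 3.7 with $\varepsilon/3$. Choose $\delta\in(0,c_0\theta^3]$ with $C\delta^{2/3}\le\varepsilon/3$, an integer $n\ge\sup_{Z_M}\mathcal E/\delta$, and $\Gamma$ with $\kappa(\Gamma-1)\ge\Lambda+1$.

For large $t$, consider the intervals $[t\Gamma^{-k},t\Gamma^{1-k})$, $1\le k\le n$. Their exceptional sets have total measure at most $Cn\exp(-t\Gamma^{-n})$. By (5), every solution dissipates at most $\delta$ on one of these intervals. Outside the exceptional sets, (13) then gives $\mathcal E(t)\le\theta+\varepsilon$. Bounded values of $t$ are covered by increasing $C$.

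(b) Take a regular solution for which Theorem 3.1 holds. Since $\mathcal D(a,\infty)\to0$ as $a\to\infty$, Lemma 3.5 shows that $q\to0$ and that the leader is eventually a fixed agent $\ell$. Hence $1-m_\ell=O(e^{-t})$, $\dot x_\ell\to0$ and $F(x_\ell)\to F^*+\lim\mathcal E$. Integrating the equation for $q_\ell$ over $[t,t+1]$ gives $\nabla F(x_\ell(t))\to0$. The limit is thus a critical value, and it is at most $F^*+\theta$.

(c) The limiting value is $F^*$. The global minimizers are finite in number, so $x_\ell$ converges to one of them, $x^*$. For large $t$, the pair $(x_\ell-x^*,\dot x_\ell)$ solves a linear system whose coefficient matrix converges to

$$\begin{pmatrix}0&I\\-\nabla^2F(x^*)&-RI\end{pmatrix}.$$

All eigenvalues of this matrix have negative real part, so the convergence is exponential. ∎

*Remark 3.1.* By Theorem 2.2(a), for any admissible bias, the conclusion of Theorem 3.1 holds for all $F\in C^2(\mathbb T^d)$ if and only if $R<1/2$. If mass is transferred at rate $\lambda$, rescaling time gives the critical friction $\lambda/2$.

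### 3.2 A fully discretized algorithm

Fix a time step $h>0$ and a positive nonincreasing sequence $(\theta_n)$, now indexed by the time step.

**Algorithm 3.1.** Given $(x^n,q^n,m^n)\in Z$, perform the following steps.

1. *Ranking.* Choose any $\ell_n\in\arg\min_i\big(F(x_i^n)-\theta_nm_i^n\big)$.
2. *Communication.* Set $m^{n+1}=e^{-h}m^n+(1-e^{-h})\,\mathbf e_{\ell_n}$.
3. *Inertial update.* For each $i$, set
$$q_i^{n+1}=e^{-Rh}\Big(q_i^n-h\sqrt{m_i^{n+1}}\,\nabla F(x_i^n)\Big),\qquad x_i^{n+1}=x_i^n+\frac{h\,q_i^{n+1}}{\sqrt{m_i^{n+1}}}\pmod{\mathbb Z^d}.$$

Each step evaluates $F$ and $\nabla F$ once per agent. The masses stay positive and sum to one. Unlike in [1, 2, 3], agents are never removed or merged.

Let $\rho=e^{\kappa h}>1$. An agent that does not lead evolves, in the variable $u=hq_i/\sqrt{m_i}$, by

$$u_{n+1}=\rho u_n-\gamma(x_n),\qquad x_{n+1}=x_n+u_{n+1},\qquad\gamma=h^2e^{-Rh}\nabla F.\tag{14}$$

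To rule out resonances, we impose an arithmetic condition on $\rho$.

> **(D)** There is a constant $C$ such that $|P(\rho)|\ge\exp\big(-CK^2(K+\log H)\big)$ for all integers $K\ge1$, $H\ge3$ and every nonzero integer polynomial $P$ of degree at most $K$ whose coefficients have absolute values summing to at most $H$.

*Remark 3.2.* Condition (D) holds whenever $h$ and $R$ are rational. Nesterenko and Waldschmidt [19] proved it for $\rho=e$. If $\rho=e^{a/b}$ with positive integers $a,b$, define $\tilde P(X^b)=\prod_{\zeta^b=1}P(\zeta X)$. This is a nonzero integer polynomial of degree at most $K$, with absolute coefficient sum at most $H^b$. The bound at $e$ for $\tilde P(X^a)$, together with $|\tilde P(e^a)|\le|P(\rho)|(H\rho^K)^{b-1}$, gives (D).

The condition also holds for almost every $h$. For given $K,H$ there are at most $H^{4K}$ polynomials. For each of them and $\delta<1$, the real set $\{|P|<\delta\}$ has measure at most $2K\delta^{1/K}$. The values of $\rho$ that violate (D) with constant $C$ therefore have measure at most $\sum_{K,H}2KH^{(4-C)K}e^{-CK^2}$, which tends to zero as $C\to\infty$.

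Let $\mathcal E^n$ be the energy of the $n$-th state, evaluated with bias $\theta_n$.

**Theorem 3.8 (Energy stability and global convergence of the scheme).** *Let $F\in C^2(\mathbb T^d)$, $N\ge2$, $0<R<1/2$ and $hL\le2R$. Then $\beta=e^{Rh}-1-Lh^2/2$ is positive, and*

$$\mathcal E^{n+1}\le\mathcal E^n-\beta|q^{n+1}|^2-\frac{\theta_n}2|m^{n+1}-m^n|^2.\tag{15}$$

*Suppose also that (D) holds and that $\liminf_n\theta_n\log\log n>0$. Then, for every choice of positive initial masses and almost every $(x^0,q^0)$,*

$$\lim_n\mathcal E^n\le\lim_n\theta_n.$$

*In particular, with $m_i^0=1/N$ and $\theta_n=1/\log\log(n+3)$, we have $\sum_im_i^nF(x_i^n)\to F^*$ for almost every $(x^0,q^0)$.*

We need the following counterpart of Lemma 3.6, which is proved in Appendix C.

**Lemma 3.9.** *Assume (D), and let $U\subset\mathbb T^d$ be open and nonempty. There are $c,C>0$ such that, for all $V\ge1$ and $n\ge1$, the initial data for (14) with $|u_0|_\infty\le V$ and $x_1,\dots,x_n\notin U$ form a set of measure at most $CV^de^{-cn^{1/3}}$.*

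*Proof of Theorem 3.8.* The communication step changes the energy by

$$\mu\cdot(m^{n+1}-m^n)-\frac{\theta_n}2|m^{n+1}-m^n|^2,$$

where $\mu$ is evaluated at step $n$. The first term is nonpositive by the choice of $\ell_n$. For the inertial update, Taylor's formula gives

$$m_i^{n+1}\big(F(x_i^{n+1})-F(x_i^n)\big)\le\big(q_i^n-e^{Rh}q_i^{n+1}\big)\cdot q_i^{n+1}+\frac{Lh^2}2|q_i^{n+1}|^2.$$

We also have $\frac12|q_i^{n+1}|^2-\frac12|q_i^n|^2\le(q_i^{n+1}-q_i^n)\cdot q_i^{n+1}$. Adding these relations and using $\theta_{n+1}\le\theta_n$ proves (15). In particular, $q^n\to0$.

Next we find long periods with a fixed leader. Put $\sigma=1-e^{-h}$. If $\ell_n\ne\ell_{n-1}$, then $m^n_{\ell_{n-1}}\ge\sigma$, so $|m^{n+1}-m^n|\ge\sigma^2$. Each change of leader therefore costs at least $\theta_n\sigma^4/2$. Let $n_k=2^{5^k}$. The hypothesis on the bias gives $\sum_k\theta_{n_k}=\infty$. Hence, for infinitely many $k$, the leader is constant for $n_k\le n\le n_{k+1}=n_k^5$.

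Now fix $\varepsilon>0$, $U=\{F<F^*+\varepsilon\}$ and $M\ge\max\{1,1/h,G/R\}$. The scheme preserves $Z_M$. Fix a step $a$, a word $(\ell_0,\dots,\ell_{a-1})$ and an agent $j$. The word determines the masses up to step $a$. With these masses, the inertial updates define a diffeomorphism $(x_j^0,q_j^0)\mapsto(x_j^a,q_j^a)$ with constant Jacobian $e^{-dRha}$.

Apply Lemma 3.9 with $V=hM/\sqrt{m_j^a}$ and $n=a^4$. Then change variables from $u$ to $q_j$, which cancels the dependence on $m_j^a$, and sum over all words and agents. Consider the initial data $(x^0,q^0)$ with $\max_i|q_i^0|\le M$ for which some agent neither leads nor visits $U$ at any step in $[a,a+a^4]$. Their measure is at most

$$C\,N^{a+1}e^{dRha}e^{-ca^{4/3}}.$$

This is summable in $a$. For almost every initial datum, the event therefore occurs for only finitely many $a$.

Take a large $k$ for which the leader is a fixed agent $\ell$ on $[n_k,n_k^5]$, and set $a=2n_k$. Then $a+a^4\le n_k^5$, so an agent $j\ne\ell$ visits $U$ at some step $n\in[2n_k,n_k^5]$. At this step, $1-m_\ell^n\le e^{-hn_k}$. By (7), $\mathcal E^n\le\varepsilon+\theta_n+o(1)$ as $k\to\infty$. Monotonicity gives $\lim\mathcal E^n\le\varepsilon+\lim\theta_n$. Letting $M\to\infty$ and $\varepsilon\to0$ along sequences completes the proof. ∎

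## 4 Conclusion

A deterministic SBIM with two or more agents can dissipate energy at all times and still reach the global minimum of every smooth periodic objective from almost every initial state. The friction must be less than half the rate of mass transfer. A bias toward heavier agents, which may vanish asymptotically, prevents the agents from sharing the mass in a common well. An explicit discretization retains both the energy law and global convergence.

The theorems do not give an efficient worst-case algorithm. Their constants depend on $F$ and $d$, and the exponential estimate in continuous time uses agents of exponentially growing speed. They are thus consistent with the exponential dimension dependence of global optimization [21]. Theorem 3.8 assumes exact arithmetic.

Two questions remain open. The first is the critical friction for $N\ge3$ under the height-dependent transfer rates of [3] with $p>0$, which couple the exploring agents. The second is whether the Hessian-driven damping of [1] can speed up the leader without preventing exploration.

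## References

1. Q. Wu, K. Luan and Q. Wang, Swarm-based inertial methods for optimization, arXiv:2604.03124.
2. X. Gu and Q. Wang, Energy-stable swarm-based inertial algorithms for optimization, arXiv:2507.09909.
3. J. Lu, E. Tadmor and A. Zenginoğlu, Swarm-based gradient descent method for non-convex optimization, arXiv:2211.17157.
4. E. Tadmor and A. Zenginoğlu, Swarm-based optimization with random descent, arXiv:2307.12441.
5. Z. Ding, M. Guerra, Q. Li and E. Tadmor, Swarm-based gradient descent meets simulated annealing, arXiv:2404.18015.
6. H. Huang, J. Qiu and K. Riedl, On the global convergence of particle swarm optimization methods, arXiv:2201.12460.
7. G. Borghi, H. Huang and D. Kim, Long-time stability and convergence of particle swarm optimization, arXiv:2607.24696.
8. M. Fornasier, H. Huang, J. Klemenc and G. Malaspina, From consensus-based optimization to evolution strategies: proof of global convergence, arXiv:2602.11677.
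9. J. Dong and X. T. Tong, Replica exchange for non-convex optimization, arXiv:2001.08356.
10. P. Bianchi, R.-A. Dragomir and Y. Yesbay, A continuous-time limit for particle swarm optimization, arXiv:2610.07373.
11. H. Attouch, X. Goudou and P. Redont, The heavy ball with friction method, I, *Commun. Contemp. Math.* 2 (2000), 1–34.
12. A. O. Griewank, Generalized descent for global optimization, *J. Optim. Theory Appl.* 34 (1981), 11–39.
13. G. B. De Luca and E. Silverstein, Born-Infeld (BI) for AI: energy-conserving descent (ECD) for optimization, arXiv:2201.11137.
14. A. Törn and A. Žilinskas, *Global Optimization*, Springer, 1989.
15. F. Bouchut, F. James and S. Mancini, Uniqueness and weak stability for multi-dimensional transport equations with one-sided Lipschitz coefficient, *Ann. Sc. Norm. Super. Pisa Cl. Sci.* (5) 4 (2005), 1–25.
16. P.-L. Lions and B. Seeger, Transport equations and flows with one-sided Lipschitz velocity fields, arXiv:2306.13288.
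17. J. Hofbauer and S. Sorin, Best response dynamics for continuous zero-sum games, *Discrete Contin. Dyn. Syst. Ser. B* 6 (2006), 215–224.
18. D. J. Eyre, Unconditionally gradient stable time marching the Cahn–Hilliard equation, *MRS Proceedings* 529 (1998), 39–46.
19. Yu. Nesterenko and M. Waldschmidt, On the approximation of the values of exponential function and logarithm by algebraic numbers, arXiv:math/0002047.
20. A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.
21. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
22. L. C. Evans, *Partial Differential Equations*, 2nd ed., AMS, 2010.

## Appendix A. Proof of Theorem 2.2(b)

Put $\delta=\min\{R/2,1/4\}$ and $A=2+20/R$, and choose $H>0$ with $AHN\le\delta$. Let $F$ depend only on the first coordinate $\xi$, with $F=H\xi^2/2$ for $|\xi|\le1/4$ and $F^*=-1$. Let $\xi_i$ and $-P_i$ be the first coordinates of $x_i$ and $q_i$. Consider the open set of initial states with

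$$\tfrac18<\xi_i(0)<\tfrac14,\qquad0<P_i(0)<H/8.$$

Let $Y=\min_i\xi_i$, and let $[0,\tau)$ be the maximal interval on which $0<\xi_i<1/4$ for all $i$. On this interval,

$$\dot\xi_i=-P_i/\sqrt{m_i},\qquad\dot P_i=-RP_i+H\sqrt{m_i}\,\xi_i.$$

Hence $P_i>0$ and each $\xi_i$ decreases. Since $\theta=0$, the condition $s_i>0$ implies $\xi_i=Y$.

Suppose that, for some $T<\tau$,

$$Y(r)\le2e^{\delta(t-r)}Y(t)\qquad(0\le r\le t\le T).\tag{16}$$

We have $\frac d{dt}(m_i\xi_i^2)\le Y^2-m_i\xi_i^2$ and $\xi_i(0)\le2Y(0)$. Therefore, for $t\le T$,

$$m_i(t)\xi_i(t)^2\le4e^{-t}Y(0)^2+\int_0^te^{-(t-r)}Y(r)^2\,dr\le25\,Y(t)^2.$$

It follows that

$$P_i(t)\le e^{-Rt}HY(0)+5H\int_0^te^{-R(t-r)}Y(r)\,dr\le AH\,Y(t).$$

Almost everywhere, $\dot Y=\dot\xi_i$ for every $i$ with $\xi_i=Y$. Thus $-\dot Y=\sum_is_iP_i/\sqrt{m_i}$, and (6) gives

$$\log\frac{Y(r)}{Y(t)}\le AHN(2+t-r)\le\frac12+\delta(t-r).$$

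This is (16) with $e^{1/2}<2$ in place of $2$. Since (16) holds for $T=0$, continuity extends it to every $T<\tau$. Then $Y(t)\ge\frac12e^{-\delta t}Y(0)$, so $\tau=\infty$ and $F(x_i(t))>0$ for all $t$. ∎

## Appendix B. Proof of Lemma 3.3

We localize the argument of [15, 16]. By composing over the stages, we may assume that $\theta>0$ is constant. We may also assume that $A$ is Borel. Positions are lifted to $\mathbb R^d$.

For $\epsilon>0$, consider the smoothed system obtained from (4) by replacing $s$ with

$$s_i^\epsilon(\mu)=\frac{e^{-\mu_i/\epsilon}}{\sum_je^{-\mu_j/\epsilon}}.$$

This is the gradient of a concave function of $\mu$, and $s^\epsilon(\mu)\cdot\mu\le\mu_*+\epsilon\log N$. The matrix $\partial s^\epsilon/\partial m=-\theta Ds^\epsilon$ is positive semidefinite. The smoothed vector field is therefore $C^1$, with divergence on $Z$ at least

$$-NdR-(N-1)=-\Lambda.$$

Fix a solution of (4) on $[0,T]$ and a compact convex neighborhood $\mathcal N$ of its lifted path. For two curves $z,\tilde z$ in $\mathcal N$, set

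$$D=|x-\tilde x|^2+|q-\tilde q|^2+|\mu-\tilde\mu|^2.$$

Because $\theta>0$, this is comparable to $|z-\tilde z|^2$.

If both curves solve (4), or both solve the same smoothed system, then $(s-\tilde s)\cdot(\mu-\tilde\mu)\le0$. If one curve solves each system, this product is at most $\epsilon\log N$. The functions $y_i$ in (8), and the right sides of the equations for $x$ and $q$, are Lipschitz on $\mathcal N$. Hence $\dot D\ge-CD-C\epsilon$, and

$$D(t)\le C'\big(D(T)+\epsilon\big)\qquad(0\le t\le T).\tag{17}$$

The term $\epsilon$ is absent when the two curves solve the same system. The constants do not depend on $\epsilon$.

Let $\mathcal B$ be a sufficiently small ball around the endpoint of the fixed solution. By (17) and continuation backward in time, every solution of (4) ending in $\mathcal B$ stays in $\mathcal N$. The same holds for the smoothed solutions when $\epsilon$ is small. Their backward maps $\Psi^\epsilon$, from time $T$ to time $0$, are thus defined and uniformly Lipschitz on $\mathcal B$. Liouville's formula gives

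$$0<\det D\Psi^\epsilon\le e^{\Lambda T}.$$

Along a subsequence, $\Psi^\epsilon$ converges uniformly to a Lipschitz map $\Psi$. For uniformly Lipschitz maps that converge uniformly, the Jacobian determinants converge weakly [22, §8.2.4]. Hence $0\le\det D\Psi\le e^{\Lambda T}$ almost everywhere.

By (17), every solution of (4) with $z(T)\in\mathcal B$ satisfies $z(0)=\Psi(z(T))$. By the area formula, the initial states leading to a Borel set $A'\subset\mathcal B$ have measure at most $e^{\Lambda T}\operatorname{vol}(A')$. Countably many such balls cover all endpoints of solutions. Split the part of $A$ that they cover into disjoint Borel pieces, each contained in one ball, and sum. ∎

## Appendix C. Proof of Lemma 3.9

Choose a Lipschitz function $\chi:\mathbb T^d\to[0,1]$ that equals $1$ outside $U$ and has mean $\alpha\in(0,1)$. Fix $x_0$ and $K\ge1$. By (14),

$$x_k=x_{k-1}+\xi_k-\sum_{r=0}^{k-1}\rho^{k-1-r}\gamma(x_r),\qquad\xi_k=\rho^ku_0\pmod{\mathbb Z^d}.\tag{18}$$

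For the moment, regard $\xi_1,\dots,\xi_K\in\mathbb T^d$ as independent variables in (18), and define

$$f(\xi_1,\dots,\xi_K)=\prod_{k=1}^K\chi(x_k).$$

Integrating successively in $\xi_K,\dots,\xi_1$ shows that $f$ has mean $\alpha^K$.

Induction in (18) bounds the Lipschitz constant of $x_k$ by $A^k$, where $A=\max\{2\rho,\,2+2\operatorname{Lip}\gamma\}$. Thus $f$ has Lipschitz constant at most $e^{CK}$. Here and below, constants do not depend on $x_0$ or $K$.

Let $f_J$ be the Fejér mean of $f$ of degree less than $J$ in each of its $dK$ variables. Then

$$\|f-f_J\|_\infty\le dK\,e^{CK}J^{-1/2}.$$

This is at most $\alpha^K$ for some integer $J$ with $3\le J\le e^{C'K}$.

Now substitute $\xi_k=\rho^ku_0$. A nonzero frequency $(\nu_1,\dots,\nu_K)$ of $f_J$ yields the function $e^{2\pi\mathrm i\,\omega\cdot u_0}$, where $\omega=\sum_k\rho^k\nu_k$. Condition (D), with $H=KJ$, gives $|\omega|_\infty\ge e^{-CK^3}$. The average of this function over $u_0\in[-W,W]^d$ therefore has modulus at most $e^{CK^3}/W$.

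There are at most $(2J)^{dK}$ frequencies, each with a coefficient of modulus at most one. Since $f=1$ when $x_1,\dots,x_K\notin U$, the proportion of $\mathbb T^d\times[-W,W]^d$ whose next $K$ positions avoid $U$ is at most

$$2\alpha^K+e^{C_1K^3}/W.\tag{19}$$

For large $n$, take $K=\lfloor c_1n^{1/3}\rfloor$, with $c_1>0$ so small that $K\le n/2$ and $e^{C_1K^3}\le\rho^{n/4}$. The map (14) is a diffeomorphism with Jacobian $\rho^d$. Its $(n-K)$-th iterate sends $\mathbb T^d\times[-V,V]^d$ into $\mathbb T^d\times[-W,W]^d$, where

$$W=\rho^{n-K}\Big(V+\frac{\|\gamma\|_\infty}{\rho-1}\Big)\ge\rho^{n/2}.$$

Applying (19) to the last $K$ steps bounds the measure in the lemma by

$$\rho^{-d(n-K)}(2W)^d\big(2\alpha^K+\rho^{-n/4}\big)\le CV^de^{-cn^{1/3}}.$$

The remaining finitely many $n$ are covered by increasing $C$. ∎
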